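# Weak Regret in Contextual Dueling Bandits under Every Linear Stochastic Transitivity Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a contextual dueling bandit, the learner presents two arms with linear utilities and observes which is larger after both are perturbed by independent noise with distribution $G$. The weak regret is the utility lost by the better of the two arms. We determine its minimax rate in the horizon $T$, up to logarithms, for every $G$. Let $(1+f(u))/2$ be the winning probability of an arm that leads by $u$, and put $\Phi_G(D,T)=\sup_{0<u\le1}u\min\{T,D/f(u)^2\}$. In dimension $d\ge2$, the minimax weak regret lies between $\Omega(\Phi_G(d,T))$ and $\tilde O(\Phi_G(d^2,T))$. One algorithm attains the upper bound without knowing $G$, for adaptively chosen contexts and any number of arms. For log-concave noise with standard deviation $\sigma\le1$ and $T\ge d^2/\sigma$, the minimax weak regret is $\tilde\Theta(\sigma d\sqrt T+d^2)$. In the Bradley-Terry-Luce model with weight norm $B$ this reads $\tilde\Theta(d\sqrt T+Bd^2)$, whereas earlier bounds with this leading term contain a term exponential in $B$. Average regret admits no such guarantee: it can be $\Omega(\sqrt T)$ in a model whose weak regret is polylogarithmic.

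## 1 Introduction

A bandit learner has to collect information and utility with the same actions. In *contextual* bandits, the available arms change from round to round and are described by features. In *dueling* bandits, the learner selects two arms and sees only the outcome of a noisy comparison. There are two customary ways to score a duel. The *average regret* charges for both arms. The *weak regret* charges only for the better one, which is appropriate when a user keeps one of two suggestions.

For a fixed finite set of arms the two notions behave differently, since weak regret can stay bounded while average regret diverges (Chen and Frazier, 2017). Bengs, Saha and Hüllermeier (2022) examined whether weak regret remains easier in the presence of contexts. They worked with *linear stochastic transitivity* (LST) models, in which a comparison sorts two randomly perturbed utilities. For one such model they gave a weak regret lower bound of order $\sqrt T$, and they concluded that the weaker notion offers no better worst-case guarantee.

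This leaves open what can be achieved in any given LST model. Their upper bounds need a known, smooth comparison function with slope bounded away from zero, and they get worse as comparisons become more reliable. Later work moved the inverse slope into an additive term, but that term is still exponential in the ratio of utility to noise (Ben Yahmed et al., 2026; Zhang et al., 2026). The obstacle is that a good arm almost always beats a poor one when the noise is small. Such a duel says next to nothing about the many other arms that look poor, one of which may be the best.

### Our Contributions

**(1). The rate of every LST model.** For every perturbation distribution we determine the minimax weak regret up to a factor $O(d\log^6T)$, without smoothness, slope or tail assumptions. If $G$ has correlation dimension $\alpha$, the exponent of $T$ is $\max\{0,1-1/(2\alpha)\}$.

**(2). One algorithm for all models.** Our algorithm, Anchor-and-Audit, takes only $d$ and $T$ as input. Its guarantee even holds for the regret of the first arm alone. For the standard models with known noise, a variant runs in polynomial time.

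**(3). Matching bounds for the standard models.** For log-concave noise, both terms of the bound $\tilde O(\sigma d\sqrt T+d^2)$ are necessary once $T\ge d^2/\sigma$. Average regret, in contrast, can be of order $\sqrt T$ even without noise.

**Outline.** Section 2 introduces the models and the quantity $\Phi_G$. Section 3 contains the lower bounds, the algorithm and its guarantees. Sections 4 and 5 discuss related work and open questions. The proofs are in the appendices.

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\|z\|_V=\sqrt{z^\top Vz}$ and $u_+=\max\{u,0\}$. The letters $c,C$ and the symbol $\lesssim$ refer to positive absolute constants. A tilde hides powers of $\log T$. Throughout, $d\ge2$ and $T\ge16$.

## 2 Linear Stochastic Transitivity

Let $\epsilon,\epsilon'$ be independent with distribution $G$ on $\mathbb R$. An arm whose utility exceeds that of its opponent by $u$ wins if $u+\epsilon-\epsilon'>0$, and a fair coin settles ties. The winning probability $F(u)$ is the *comparison function*. We call $f=2F-1$ the *advantage*. It is odd and nondecreasing, and for $u>0$,
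$$\mathbb P(|\epsilon-\epsilon'|<u)\le f(u)\le\mathbb P(|\epsilon-\epsilon'|\le u).$$

The advantage may have jumps and flat parts. However, it cannot grow much faster than linearly. The next lemma is a crude form of an inequality of Alon and Yuster (1995), and it is the only further property of LST models that our main upper bound uses.

**Lemma 2.1.** *For every $G$ and $0<a\le b$, we have $f(a)>0$ and*
$$f(b)\le(2\lceil b/a\rceil+1)f(a)\le5(b/a)f(a).$$

**Complexity of a model.** If all utility gaps are at most $u$, then a duel reveals at most $f(u)^2$ bits. This motivates the definition
$$\Phi_G(D,T)=\sup_{0<u\le1}\;u\,\min\Big\{T,\frac{D}{f(u)^2}\Big\}.$$

**Examples.**

- *Noise of scale $\sigma$.* Suppose that $f(2\sigma)\ge1/2$. By Chebyshev's inequality, this holds if $G$ has standard deviation $\sigma$. Lemma 2.1 gives $f(u)\ge\min\{1/2,u/(20\sigma)\}$, and hence
$$\Phi_G(d^2,T)\le20\,\sigma d\sqrt T+4d^2.\tag{1}$$
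 The Bradley-Terry-Luce (BTL), Thurstone-Mosteller and exponential noise models are of this kind. Their Gumbel, Gaussian and exponential densities are moreover log-concave.
- *Singular noise.* If $f(u)=u^{\alpha+o(1)}$ as $u\downarrow0$, then $\alpha\in[0,1]$ is called the *correlation dimension* of $G$. A Gamma distribution with shape $a<1/2$ has $\alpha=2a$. A distribution with an atom has $\alpha=0$.

## 3 Contextual Dueling Bandits

### 3.1 Problem Setting

There is an unknown $\theta^*\in\mathbb R^d$ with $\|\theta^*\|\le1$. In round $t$, the learner observes a finite nonempty subset $X_t$ of the unit ball, whose elements we call arms. This set may depend on $\theta^*$ and on all earlier rounds. The learner selects $(x_t,y_t)\in X_t^2$ and observes $Y_t\in\{-1,1\}$ with conditional mean $f(\langle\theta^*,z_t\rangle)$, where $z_t=x_t-y_t$.

Let $\Delta_t(x)=\max_{x'\in X_t}\langle\theta^*,x'-x\rangle$. The weak, first-arm and average regret are
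$$R_T^w=\sum_{t\le T}\min\{\Delta_t(x_t),\Delta_t(y_t)\},\qquad R_T^1=\sum_{t\le T}\Delta_t(x_t),\qquad R_T^a=\sum_{t\le T}\frac{\Delta_t(x_t)+\Delta_t(y_t)}2 .$$
Clearly $R_T^w\le R_T^1\le2R_T^a$. We write $W_G(d,T)$ for the minimax value of $\mathbb E R_T^w$ when the learner knows $G$.

**Theorem 3.1.** *For every $G$, we have $W_G(d,T)\ge c\,\Phi_G(d,T)$.*

**Theorem 3.2.** *Let $G$ be log-concave with standard deviation $\sigma\in(0,1]$, and let $T\ge d^2/\sigma$. Then*
$$W_G(d,T)\ge c\Big(\sigma d\sqrt T+\frac{d^2}{\log^2T}\Big).$$

Both theorems already hold for a fixed set of arms. The second term in Theorem 3.2 does not decrease with the noise level. It is the price of duels between two poor arms, which the learner must stage in order to rule out a hidden good arm.

For average regret, even the coefficient of $\sqrt T$ need not decrease with the noise level.

**Proposition 3.3.** *Let $d\ge C\log T$. Let $G$ be a point mass, or log-concave with standard deviation $\sigma\le1/(200\log T)$. Every learner has $\mathbb ER_T^a\ge c\sqrt T$ on some instance with two arms per round.*

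### 3.2 Anchor-and-Audit

The algorithm selects an *anchor*, an arm that it forecasts to be good, and then looks for evidence against it. Among the arms forecast to lose to the anchor, one of two situations occurs.

In the first, two arms are nearly tied under a linear estimate although their true difference is uncertain. A *side duel* between them shrinks a confidence ellipsoid, however flat $f$ may be. In the second, no such pair exists. Then the true utility is approximately a Lipschitz function of the estimated utility, so the search for a better arm is one-dimensional. An *audit* at a random level of estimated utility exposes a wrong forecast with probability proportional to the utility being missed.

Side duels cost regret, so the accuracy they aim for must depend on how good the arms are. We regulate this through the forecast advantage of the anchor, which can be learned without knowing $f$.

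Put $L=\lceil\log_2T\rceil$, $\tau=2^{-L}$ and $\beta=C_0dL$, where $C_0$ is a sufficiently large absolute constant. Define the grids
$$\mathcal D_+=\{\tau,2\tau,4\tau,\dots,4\},\qquad\mathcal D=\{0\}\cup\pm\mathcal D_+,\qquad\mathcal P=\mathcal D_+\cap[4\tau,1].$$
For $v\in[-4,4]$, let $\mathrm{up}(v)$ be the smallest element of $\mathcal D$ that is at least $v$.

**Forecasts.** An *expert* is a pair $k=(\theta,h)$. Here $\theta$ belongs to a minimal $\tau/2$-net of the unit ball, and $h:\mathcal D\to\mathcal D\cap[-1,1]$ is nondecreasing with $h(v)+h(-v)\ge0$. The expert asserts that the mean outcome for a contrast $z$ lies in the nonempty interval
$$I_k(z)=[-U_k(-z),U_k(z)],\qquad U_k(z)=h\big(\mathrm{up}(\langle\theta,z\rangle+\tau)\big).$$
Its bet against a forecast $q$ is $b_k(z,q)=\mathrm{proj}_{I_k(z)}(q)-q$. The experts carry weights $w_k$, initially uniform with sum one.

The function $q\mapsto\sum_kw_kb_k(z,q)$ is continuous and nonincreasing. It is nonnegative at $-1$ and nonpositive at $1$. The forecast $\hat f_t(z)$ is the midpoint of its zero set, so $\hat f_t$ is odd. After the duel we update
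$$w_k\leftarrow w_k\Big(1+\tfrac1{16}\,b_k\big(z_t,\hat f_t(z_t)\big)\big(Y_t-\hat f_t(z_t)\big)\Big).\tag{2}$$

**Anchor.** Orient each pair of distinct arms so that $x\to y$ implies $\hat f_t(x-y)\ge0$. By the minimax theorem, there is a distribution $\pi_t$ on $X_t$ such that
$$\pi_t\{x:x\to y\}\ge\pi_t\{x:y\to x\}\quad\text{for all }y\in X_t.\tag{3}$$
This is a von Neumann winner (Dudík et al., 2015) of the forecast tournament.

**Trackers.** For each $j=(p,r,S)\in\mathcal J:=\mathcal P\times\mathcal D_+^2$ we maintain an ellipsoid, called a *tracker*. It deals with arms against which the anchor's forecast advantage is at most $p$. The numbers $r$ and $S$ are its guesses for the gaps at which $f$ reaches $p/4$ and $2p$.

The tracker starts with $\hat\theta_j=0$ and $V_j=(\beta/4)I$. Its width in direction $z$ is $\omega_j(z)=\sqrt\beta\,\|z\|_{V_j^{-1}}$. To *update $j$ with $(z,o)$* is to perform, in this order, the online Newton step (Hazan et al., 2007)
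$$\eta=\frac p{400\,\omega_j(z)},\qquad V_j\leftarrow V_j+\eta^2zz^\top,\qquad\hat\theta_j\leftarrow\hat\theta_j+\eta\,o\,V_j^{-1}z.\tag{4}$$

> **Algorithm 1: Anchor-and-Audit.** In each round $t$:
>
> 1. Observe $X_t$. Draw $a\sim\pi_t$ and, independently, a uniform $j=(p,r,S)\in\mathcal J$. Let $A=\{x\in X_t:0\le\hat f_t(a-x)\le p\}$.
> 2. **Calibration.** If some $x\in A$ has $|\langle\hat\theta_j,a-x\rangle|>4S$, play $(a,x)$. If also $\omega_j(a-x)\ge\tau$, update $j$ with $\big(a-x,\,-p\operatorname{sgn}\langle\hat\theta_j,a-x\rangle\big)$.
> 3. **Side duel.** Otherwise, if some $x,y\in A$ have $\omega_j(x-y)>\max\{r,\beta|\langle\hat\theta_j,x-y\rangle|\}$, fix such a pair and toss a fair coin. On heads, play $(x,y)$ and update $j$ with $(x-y,Y_t)$. On tails, play $(a,x)$.
> 4. **Audit.** Otherwise, let $A'$ be $A$ or $\{x\in A:\hat f_t(a-x)>p/2\}$, with probability $1/2$ each. Draw $\ell$ uniformly from $[-4S,4S]$. Play $(a,x)$, where $x\in A'$ minimizes $|\langle\hat\theta_j,a-x\rangle-\ell|$, or $x=a$ if $A'$ is empty.
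> 5. In all cases, update the weights by (2).

#### 3.2.1 Near-optimality

**Theorem 3.4.** *For every $G$, every $\theta^*$ and every adaptive sequence of arm sets, Anchor-and-Audit satisfies*
$$\mathbb ER_T^w\le\mathbb ER_T^1\le C\,\Phi_G(d^2,T)\log^6T.$$

Since $\Phi_G(d^2,T)\le d\,\Phi_G(d,T)$, the algorithm is within a factor $O(d\log^6T)$ of the minimax value in all LST models simultaneously.

**Corollary 3.5.**

1. *Fix $d$ and let $G$ have correlation dimension $\alpha$. Then $W_G(d,T)=T^{1-1/(2\alpha)+o(1)}$ if $\alpha>1/2$, and $W_G(d,T)=T^{o(1)}$ otherwise.*
2. *If $G$ has standard deviation $\sigma$, then $W_G(d,T)=\tilde O(\sigma d\sqrt T+d^2)$. Under the assumptions of Theorem 3.2, this is tight up to logarithms.*
3. *In the BTL model with $F(u)=1/(1+\exp(-u))$ and $\|\theta^*\|\le B$, where $B\ge2$, the minimax weak regret is $\tilde O(d\sqrt T+Bd^2)$. This is tight up to logarithms for $T\ge Bd^2$.*

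*The same statements hold for first-arm regret.*

For a fixed log-concave $G$ and $T\to\infty$, the order is $\sqrt T$, in agreement with Bengs et al. (2022). The two notions of regret separate when comparisons are reliable. With $\sigma=T^{-1/2}$ and $d=\lceil C\log T\rceil$, weak regret is polylogarithmic, whereas average regret is $\Omega(\sqrt T)$ by Proposition 3.3.

#### 3.2.2 Computational Aspects

Given the forecasts, a round requires one linear program, a scan over pairs of arms and a rank-one update. The forecaster above has $T^{O(d)}$ experts and is not efficient. When $G$ is known, it can often be replaced by a Bayesian mixture, as used for logistic regression by Foster et al. (2018).

**Proposition 3.6.** *Let $G$ be known and log-concave, and let $\log F$ be efficiently computable and $T^3$-Lipschitz on $[-2,2]$. Then the bound of Theorem 3.4 is attained in time polynomial in $d$, $T$ and $\max_t|X_t|$.*

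This covers the BTL, Thurstone-Mosteller and exponential noise models for all $\sigma\ge1/T$.

## 4 Related Work

Linear contextual dueling bandits were analyzed by Saha (2021), Bengs et al. (2022) and Li et al. (2024). Their bounds are proportional to the inverse minimal slope $\kappa$ of the comparison function, which is of order $\exp(2B)$ in the BTL model. The closest recent bounds are $\tilde O(d\sqrt T+\kappa d^3)$ by Ben Yahmed et al. (2026) and $\tilde O(d\sqrt{BT}+\kappa^2B^2d^2)$ by Zhang et al. (2026). Both concern average regret and therefore also bound weak and first-arm regret. By Proposition 3.3, an analysis that passes through average regret cannot yield Corollary 3.5(3). Unknown links have also been studied with numerical rewards and random contexts, for example by Dey et al. (2026).

Weak regret for a fixed finite set of arms is treated by Chen and Frazier (2017), Saad et al. (2024), and Wang and Ding (2026). These bounds depend on the gaps and on the number of arms. For noiseless local contextual recommendation with two suggestions out of $n$ arms, Gollapudi et al. (2021) obtain regret $O(nd\log T)$. They also prove an exponential lower bound, but their user may report any arm at least as good as the suggestions, which need not reveal the outcome of the duel. Contextual search with noisy comparisons (Sakaue, 2026) differs in that the learner chooses the comparison threshold freely.

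Several of our tools are borrowed. Reductions to online regression are due to Foster and Rakhlin (2020) and, for duels, Saha and Krishnamurthy (2022). Our forecaster is an instance of defensive forecasting (Vovk et al., 2005), and Kosoy (2017) uses such betting for hypotheses that only constrain the outcome law. The tolerance of order $1/d$ in the side duel is that of the shallow-cut ellipsoid method. Proposition 3.3 adapts the apple tasting argument of Helmbold et al. (2000). The new ingredient is the alternative between side duels and one-dimensional audits, organized by forecast advantage.

## 5 Conclusion and Future Work

The advantage function determines the rate of weak regret in every LST model, and the learner does not need to know it. For the standard models, weak regret scales with the noise level, up to an unavoidable additive term of order $d^2$.

Some questions remain. For general $G$, and for log-concave $G$ with $T<d^2/\sigma$, our bounds can differ by a factor $d$ in addition to logarithms. We do not know for which unknown $G$ polynomial time suffices. Our constants and logarithmic factors are large, and we have not evaluated the algorithm empirically. Finally, it would be interesting to find the analogue of $\Phi_G$ for choices among more than two arms.

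## A List of Symbols

| Symbol | Meaning |
|---|---|
| $f$, $\hat f_t$ | true advantage, forecast advantage |
| $\mathcal D$, $\mathcal P$, $\tau$ | dyadic grid, advantage levels, finest scale |
| $j=(p,r,S)$ | tracker with level $p$, resolution $r$ and spread $S$ |
| $\hat\theta_j$, $V_j$, $\omega_j$ | center, matrix and width of tracker $j$ |
| $e_t$, $v_t(a)$ | forecast error, utility missed by anchor $a$ (Appendix C) |

## B Proofs of the Lower Bounds

The history $H$ always includes the learner's internal randomness. We use Fano's inequality in the following form. Let $E$ be an event determined by a random parameter $b$ and by $H$. If $E$ has prior probability at most $q<1$ for each fixed value of $H$, then
$$\mathbb P(E)\le\frac{I(b;H)+\log2}{\log(1/q)}.\tag{5}$$

### B.1 Proof of Theorem 3.1

Let $X$ be a maximal $2^{-7}$-separated subset of the unit sphere. Comparing areas of caps gives $|X|\ge2^{7(d-1)}\ge2^{2d+3}$. Fix $u\in(0,1]$. Let $X_t=X$ and $\theta^*=ub/2$, with $b$ uniform on $X$. All gaps are at most $u$, and each $x\ne b$ has $\Delta_t(x)=u\|x-b\|^2/4\ge2^{-16}u$.

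A sign with mean $\mu$ has entropy at least $(1-\mu^2)\log2$. Thus each duel adds at most $f(u)^2\log2$ to $I(b;H)$. Before any round $t\le1+d/f(u)^2$, the information is at most $d\log2$. By (5) with $q=2/|X|$, the duel of that round contains $b$ with probability at most $1/2$. Summing over these rounds and taking the supremum over $u$ proves the claim. ∎

### B.2 Proof of Theorem 3.2

A log-concave density $g$ with standard deviation $\sigma$ satisfies $\|g\|_\infty\le1/\sigma$ and $\mathbb P(|\epsilon-\mathbb E\epsilon|\ge\sigma s)\le\exp(1-s)$ (Lovász and Vempala, 2007). Therefore
$$f(u)\le2u/\sigma\quad\text{and}\quad F(-u)\le2\exp(1-u/(2\sigma))\qquad(u>0).\tag{6}$$
Since $g$ is unimodal, its total variation is at most $2/\sigma$. Hence $F'(u)=\int g(x)g(x-u)\,dx$ is $2/\sigma^2$-Lipschitz. Integrating $F'$ to the left of $u$ gives $F(u)\ge\sigma^2F'(u)^2/4$, so $\sqrt F$ is $1/\sigma$-Lipschitz.

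**Lemma B.1.** *Let $b$ be uniform on $\{-1,1\}^k$. Suppose a learner makes at most $M$ adaptive queries $z$ with $\|z\|\le2$, each answered by a sign with mean $f(\gamma\langle b,z\rangle)$. Then $I(b;H)\le32M\gamma^2/\sigma^2$.*

*Proof.* Independence of the coordinates and the chain rule give
$$I(b;H)\le\sum_iI(b_i;H\mid b_{-i})=\sum_t\sum_iI(b_i;Y_t\mid b_{-i},H_{t-1}).$$
Given $b_{-i}$ and $H_{t-1}$, the answer has one of two laws $P,Q$. The divergence of either from $(P+Q)/2$ is at most
$$\sum_{y=\pm1}\frac{(P(y)-Q(y))^2}{2(P(y)+Q(y))}\le\sum_{y=\pm1}\big(\sqrt{P(y)}-\sqrt{Q(y)}\big)^2\le\frac{8\gamma^2z_{t,i}^2}{\sigma^2}.$$
This bounds the conditional information. Now sum over $i$ and $t$. ∎

**The term $\sigma d\sqrt T$.** For $d<64$, use Theorem 3.1 and (6) with $u=\sigma/\sqrt T$. For $d\ge64$, take the arms $s/\sqrt d$ with $s\in\{-1,1\}^d$. Let $\theta^*=\gamma b$, where $b$ is uniform on the cube and $\gamma^2=\sigma^2d/(2048T)$. Then $\|\theta^*\|\le1$, and $I(b;H)\le d/64$ by Lemma B.1.

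For fixed $s$, Hoeffding's inequality gives $\mathbb P(\langle s,b\rangle>d/2)\le\exp(-d/8)$. By (5), in each round both arms have $\langle s,b\rangle\le d/2$ with probability at least $1/2$. The expected weak regret is thus at least $T\gamma\sqrt d/4\ge c\sigma d\sqrt T$.

**The term $d^2/\log^2T$.** Put $k=d-1$ and $w=100\sigma\log T$. If $k<100\log(2T)$, the term is $O(1)$ and Theorem 3.1 suffices. If $w>1/4$, it is dominated by $\sigma d\sqrt T$, because $T\ge d^2$. Assume that neither is the case.

The arms are $0$ and $x_s=(-1,s/\sqrt k)/\sqrt2$ for $s\in\{-1,1\}^k$. Let $\theta^*=(\theta_0,wb/\sqrt k)$ with $b$ uniform on $\{-1,1\}^k$, so that
$$\langle\theta^*,x_s\rangle=\big(-\theta_0+w\langle s,b\rangle/k\big)/\sqrt2.$$
Call $x_s$ a *hit* if $\langle s,b\rangle>k/4$. We compare two scenarios.

- *Far:* $\theta_0=1/2$. Every $x_s$ has utility at most $-1/6$.
- *Near:* $\theta_0=w/2$. The best arm has utility at least $w/3$. Every $x_s$ that is not a hit has utility at most $-w/6$.

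Duels between nonzero arms have the same law in both scenarios. Let $\mathbb P_0$ describe the process in which they have this law and $0$ beats every $x_s$ with certainty. By (6), $F(-w/6)\le1/(100T)$. So, except with probability $1/100$, this process can be coupled with the far scenario for all $T$ rounds. Likewise, it can be coupled with the near scenario until a hit is first selected.

Let $N$ count the duels between nonzero arms, and put $M=c_1k^2/\log^2T$ for a small absolute constant $c_1$. If $\mathbb P_0(N>M)\ge1/4$, then the far scenario has expected weak regret at least $M/25$, as required.

Otherwise, run the learner under $\mathbb P_0$ and stop it before $N$ would exceed $M$. Lemma B.1 with $\gamma=w/\sqrt k$ gives $I(b;H)\le k/1000$ if $c_1$ is small enough. A fixed list of $2T$ arms contains a hit with probability at most $2T\exp(-k/32)\le\exp(-k/64)$. By (5), the stopped learner selects a hit with probability at most $1/4$.

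Hence the original learner selects no hit with $\mathbb P_0$-probability at least $1/2$. In the near scenario, its expected weak regret is at least $0.49\,Tw/3\ge\sigma T\ge d^2$. ∎

### B.3 Proof of Proposition 3.3

Let $M=\lfloor\sqrt T\rfloor$. Since $d\ge C\log T$, there are unit vectors $v_1,\dots,v_M\in\mathbb R^{d-1}$ with pairwise inner products at most $1/4$. Use $M$ phases of $M$ rounds. In phase $i$, offer the arms $0$ and $x^i=(-1/2,v_i)/2$.

Under $\theta^0=(1,0)/2$, every $x^j$ has utility $-1/8$. Under $\theta^i=(1,v_i)/2$, the arm $x^i$ has utility $1/8$ and every other $x^j$ has utility at most $-1/16$. Also $F(-1/16)\le1/(100T)$, by (6) or trivially for a point mass.

Let $q_i$ be the probability that $x^i$ is ever selected in phase $i$ when $0$ always beats the other arm. If $\sum_iq_i\ge M/2$, coupling shows that the expected average regret under $\theta^0$ is at least $0.49M/16$. Otherwise some $q_i<1/2$. Under $\theta^i$, the learner then ignores $x^i$ throughout phase $i$ with probability at least $0.49$, at a cost of $M/8$. ∎

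## C Proofs of the Upper Bounds

Write $\Phi=\Phi_G(d^2,T)$. Note that $\Phi\ge1$, so $\tau\le\Phi/T$. Applying the definition of $\Phi$ to $u/2$ gives
$$u\le2\Phi\max\{1/T,\;f(u)^2/d^2\}\qquad(0<u\le2).\tag{7}$$

**Forecast errors.** Let $\bar f(u)=\mathrm{up}\big(f(\mathrm{up}(u+2\tau))\big)\ge f(u)$. For a contrast $z$ with $u=\langle\theta^*,z\rangle$, define
$$e_t(z)=\operatorname{dist}\big(\hat f_t(z),[-\bar f(-u),\bar f(u)]\big),\qquad e_t=e_t(z_t).$$
We repeatedly use the following consequence of monotonicity:
$$\text{if }v,q\in\mathcal D,\quad u+2\tau\le v\quad\text{and}\quad f(v)\le q,\quad\text{then}\quad\bar f(u)\le q.\tag{8}$$

**Matched trackers.** For each $p\in\mathcal P$ with $p\ge f(2\tau)$, we define one *matched* tracker $(p,r,S)$ as follows.

- $r$ is the largest element of $\mathcal D_+$ with $f(r)\le p/4$, or $\tau$ if there is none.
- $S$ is the smallest element of $\mathcal D_+\cap(0,2]$ with $f(S)\ge2p$, or $2$ if there is none.

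Lemma 2.1 gives $f(2u)\le5f(u)$. Consequently,
$$S\ge4\tau,\qquad f(S)\le10p,\qquad\text{and}\qquad f(r)\ge p/20\ \text{ unless }r=4.\tag{9}$$

A tracker $j$ is *valid* if $\|\hat\theta_j-\theta^*\|_{V_j}^2\le\beta$. In that case $|\langle\hat\theta_j-\theta^*,z\rangle|\le\omega_j(z)$ for all $z$. Every tracker has $\omega_j(z)\le2\|z\|\le4$ on contrasts.

Finally, let $a_t$ and $j_t$ be the anchor and the tracker drawn in round $t$, and let $p_t$ be the level of $j_t$. Put
$$v_t(a)=\max\{\langle\theta^*,x-a\rangle:x\in X_t,\ \hat f_t(a-x)\ge0\},\qquad\Gamma_t=\beta e_t^2+p_t^2\,1_{[j_t\text{ is updated in round }t]}.$$
We have $v_t(a)\ge0$ because $\hat f_t(0)=0$. We write $\mathbb E_t$ for expectation given the past and $X_t$.

### C.1 Proof of Theorem 3.4 and Corollary 3.5

The first lemma limits the total progress $\sum_t\Gamma_t$. The second shows that regret forces progress. They are proved in Sections C.3 and C.4.

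**Lemma C.1.**

1. *The number $M$ of updates of any tracker of level $p$ satisfies $Mp^2\le10^6\beta dL$.*
2. *With probability at least $1-2/T$, we have $\sum_te_t^2\le CdL$ and all matched trackers are valid in all rounds.*

**Lemma C.2.**

1. *If all matched trackers are valid at the start of round $t$, then every $a$ in the support of $\pi_t$ satisfies*
$$v_t(a)\lesssim\frac\Phi T+\frac{\Phi|\mathcal J|}{d^2}\,\mathbb E_t\big[\Gamma_t1_{[j_t\text{ matched}]}\mid a_t=a\big].$$
2. *In every round, $\mathbb E_t[\Delta_t(x_t)-\Delta_t(a_t)]\lesssim\Phi/T+(\Phi/d^2)\,\mathbb E_t\Gamma_t$.*

*Proof of Theorem 3.4.* There are $O(L^3)$ trackers, of which at most $L$ are matched. Since $e_t\le2$, Lemma C.1 gives
$$\mathbb E\sum_t\Gamma_t1_{[j_t\text{ matched}]}\lesssim d^2L^3,\qquad\mathbb E\sum_t\Gamma_t\lesssim d^2L^5.$$
Lemma C.3 below shows that $\mathbb E_t\Delta_t(a_t)\le4\,\mathbb E_tv_t(a_t)$. Rounds that start with an invalid matched tracker contribute at most $4$ to $\mathbb E\sum_t\Delta_t(a_t)$. Thus Lemma C.2(1) yields $\mathbb E\sum_t\Delta_t(a_t)\lesssim\Phi L^6$. By Lemma C.2(2), passing from $a_t$ to $x_t$ adds $O(\Phi L^5)$. ∎

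*Proof of Corollary 3.5.* For $\alpha'>0$, the supremum of $u\min\{T,u^{-2\alpha'}\}$ over $(0,1]$ equals $T^{(1-1/(2\alpha'))_+}$. Bounding $f$ by constant multiples of powers with exponents arbitrarily close to $\alpha$, we obtain part 1 from Theorems 3.1 and 3.4. Part 2 follows from (1) and Theorems 3.2 and 3.4. For part 3, divide utilities and noise by $B$. This gives $\sigma=\pi/(\sqrt6B)$ and divides the regret by $B$. ∎

### C.2 Technical Lemmas

*Proof of Lemma 2.1.* Let $g_i=G([ia,(i+1)a))$ for $i\in\mathbb Z$. Then $f(a)\ge\sum_ig_i^2>0$. If $|\epsilon-\epsilon'|\le b$, the indices of their cells differ by at most $m=\lceil b/a\rceil$. By the Cauchy-Schwarz inequality,
$$f(b)\le\sum_{|l|\le m}\sum_ig_ig_{i+l}\le(2m+1)\sum_ig_i^2.\qquad∎$$

**Lemma C.3.** *We have $\mathbb E_t\Delta_t(a_t)\le4\,\mathbb E_tv_t(a_t)$.*

*Proof.* Drop the index $t$, write $u(x)=\langle\theta^*,x\rangle$, and let $a,a'$ be independent draws from $\pi$. The two sides of (3) have the same $\pi$-average, so they are equal on the support of $\pi$. It follows that $\pi\{y:x\to y\}\le1/2$ on the support, and that
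$$\sum_{x\to y}\pi(x)\pi(y)\,(u(x)-u(y))=0.$$
The positive and negative parts of this sum are therefore equal, and
$$\mathbb E(u(a')-u(a))_+=\sum_{x\to y}\pi(x)\pi(y)|u(x)-u(y)|=2\sum_{x\to y}\pi(x)\pi(y)(u(y)-u(x))_+\le\mathbb Ev(a).$$
Let $x^*$ be a best arm and $K=\{x^*\}\cup\{x:x\to x^*\}$. Then $\pi(K)\ge1/2$ by (3), and $\Delta\le v$ on $K$. Multiply the inequality $\Delta(a)\le\Delta(a')+(u(a')-u(a))_+$ by $1_{[a'\in K]}$ and take expectations. This gives $\frac12\mathbb E\Delta(a)\le2\,\mathbb Ev(a)$. ∎

**Lemma C.4.** *With probability at least $1-1/T$, we have $\sum_te_t^2\le CdL$, where $C$ does not depend on $C_0$.*

*Proof.* The number $N$ of experts is at most $(1+4/\tau)^d4^{|\mathcal D|}$, so $\log N\lesssim dL$. By the choice of $\hat f_t$, the update (2) preserves the total weight. It also keeps all weights positive.

Consider the expert $k=(\theta,\mathrm{up}\circ f)$, where $\|\theta-\theta^*\|\le\tau/2$. For $u=\langle\theta^*,z\rangle$ we have $\langle\theta,z\rangle+\tau\in[u,u+2\tau]$, and hence
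$$f(u)\in I_k(z)\subseteq[-\bar f(-u),\bar f(u)].$$
Its bet $b_t$ in round $t$ therefore satisfies $|b_t|\ge e_t$ and $b_t\big(f(\langle\theta^*,z_t\rangle)-\hat f_t(z_t)\big)\ge b_t^2$.

Let $\chi=b_t(Y_t-\hat f_t(z_t))/16$. Then $|\chi|\le1/4$ and $\chi^2\le b_t^2/64$. Conditionally on the past and the selected pair,
$$\mathbb E\frac1{1+\chi}\le1-\mathbb E\chi+2\,\mathbb E\chi^2\le1-\frac{b_t^2}{32}.$$
Thus $\exp(\sum_{s\le t}b_s^2/32)/w_k$, with $w_k$ taken after round $t$, is a supermartingale starting at $N$. Since $w_k\le1$, Markov's inequality gives $\sum_tb_t^2\le32\log(NT)$ with probability at least $1-1/T$. ∎

**Lemma C.5.** *Let $(p,r,S)$ be matched. If $0\le\hat f_t(z)\le p$ and $|\langle\theta^*,z\rangle|>2S$ for a contrast $z$, then $e_t(z)\ge p$.*

*Proof.* Put $u=\langle\theta^*,z\rangle$. Since $|u|\le2$, we have $S<1$ and so $f(S)\ge2p$. Also $-|u|+2\tau\le-S$, so (8) gives $\bar f(-|u|)\le-2p$. The interval $[-\bar f(-u),\bar f(u)]$ is therefore contained in $[2p,1]$ or in $[-1,-2p]$. ∎

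### C.3 Proof of Lemma C.1

Fix a tracker $(p,r,S)$ and drop its index.

**Part 1.** Each update multiplies $\det V$ by $1+\lambda$, where
$$\lambda=\eta^2\|z\|_{V^{-1}}^2=\frac{p^2}{400^2\beta}\le1.$$
Updates occur only when $\omega(z)\ge\tau$, so $\eta\le1/(400\tau)$. Hence all eigenvalues of $V$ stay below $(\beta/4)(1+8^L)$. This gives $M\lambda/2\le d\log(1+8^L)\le3dL$, which proves the claim.

**Part 2.** Let the tracker be matched, and put $Z=\|\hat\theta-\theta^*\|_V^2$. Initially $Z\le\beta/4$. For an update with $(z,o)$, write
$$u=\langle\theta^*,z\rangle,\qquad\hat u=\langle\hat\theta,z\rangle,\qquad\omega=\omega(z),\qquad\zeta=\eta(u-\hat u),$$
all evaluated before the update. Expanding the square in (4) and using $|o|\le1$ shows that $Z$ increases by at most
$$\zeta^2-2o\zeta+\lambda.\tag{10}$$
Suppose that the tracker is valid before the update. Then $|u-\hat u|\le\omega$ and $|\zeta|\le p/400$.

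*Calibration updates.* Here $|\hat u|>4S$ and $o=-p\operatorname{sgn}\hat u$. If $|u|\le2S$, then $o\zeta=p|\zeta|$ and $\zeta^2-2o\zeta\le0$. Otherwise Lemma C.5 gives $\zeta^2-2o\zeta\le p^2\le e_t^2$. In both cases, (10) is at most $e_t^2+\lambda$.

*Side-duel updates.* Here $r<\omega\le4$, so $f(\omega)\ge p/20$ by (9). Moreover $|\hat u|<\omega/\beta$. Since calibration was not triggered, also $|\hat u|\le8S$. We claim that
$$f(u)\zeta\ge2\zeta^2-3p^2/\beta.\tag{11}$$
We may assume $\zeta\ne0$. If $|u|\ge2|\hat u|$, then $\zeta$ has the sign of $u$ and $|u|\ge|u-\hat u|/2$. Lemma 2.1 then gives
$$|f(u)|\ge\frac{|u-\hat u|}{10\,\omega}f(\omega)\ge\frac{p|u-\hat u|}{200\,\omega}=2|\zeta|,$$
which implies (11). If $|u|<2|\hat u|$, then $|f(u)|\le f(16S)\le33f(S)\le330p$ and $|\zeta|\le3p/(400\beta)$. These two bounds also imply (11).

By (11) with $o=Y_t$, the increment (10) is at most
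$$Q_t+6p^2/\beta+\lambda,\qquad\text{where }Q_t=2(f(u)-Y_t)\zeta-2\zeta^2.$$
Set $Q_t=0$ in all other rounds. By Hoeffding's lemma, $\exp(\sum_{s\le t}Q_s)$ is a supermartingale, whether or not the tracker is valid. By Ville's inequality, all its partial sums $\sum_{s\le t}Q_s$ are at most $2\log T$, except with probability $T^{-2}$.

With probability at least $1-2/T$, this holds for all matched trackers and the event of Lemma C.4 occurs. On this event, any matched tracker that has been valid so far satisfies, after its next update,
$$Z\le\frac\beta4+\sum_te_t^2+2\log T+\frac{6Mp^2}\beta+M\lambda\le\frac\beta4+CdL.$$
The last step uses Part 1, and $C$ does not depend on $C_0$. For $C_0\ge2C$ we get $Z\le\beta$. Induction over the updates completes the proof. ∎

### C.4 Proof of Lemma C.2

**Part 1.** Let $x^\circ$ attain $v=v_t(a)$, and put $q=\hat f_t(a-x^\circ)\ge0$. If $v<16\tau$, there is nothing to prove. Otherwise, let $v'$ be the largest element of $\mathcal D_+$ not exceeding $v/8$. Then $v'\ge2\tau$ and $v\le16v'$.

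Let $p$ be the smallest element of $\mathcal P$ with $p\ge\max\{q,f(v')\}$. By (7),
$$v\le32\,\Phi\max\{1/T,p^2/d^2\}.$$
We may therefore assume $p^2>d^2/T$. As $T\ge16$, this implies $p>4\tau$, and so $\max\{q,f(v')\}>p/2$.

Since $p\ge f(2\tau)$, there is a matched tracker $j=(p,r,S)$. By (7) and (9),
$$v\lesssim\Phi p^2/d^2\qquad\text{and}\qquad S\lesssim\Phi p^2/d^2.\tag{12}$$
Let $\Gamma=\mathbb E_t[\Gamma_t\mid a_t=a,\,j_t=j]$. The tracker $j$ is drawn with probability $1/|\mathcal J|$, so it suffices to show that $v\lesssim\Phi\Gamma/d^2$. We go through the three branches of the algorithm.

*Calibration.* If the tracker is updated, then $\Gamma\ge p^2$. If not, then $\omega_j(a-x)<\tau$, and validity gives $|\langle\theta^*,a-x\rangle|>4S-\tau>2S$. Lemma C.5 again yields $\Gamma\ge p^2$. Now use (12).

*Side duel.* The tracker is updated with probability $1/2$. Hence $\Gamma\ge p^2/2$, and (12) applies.

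*Audit.* Let $A^\circ=\{x\in A:\hat f_t(a-x)>p/2\}$ if $q>p/2$, and $A^\circ=A$ otherwise. In both cases $x^\circ\in A^\circ$. Put $h=v/(8\beta)$ and consider the event that
$$A'=A^\circ\quad\text{and}\quad|\ell-\langle\hat\theta_j,a-x^\circ\rangle|\le h.$$
Because $|\langle\hat\theta_j,a-x^\circ\rangle|\le4S$, this event has probability at least $\frac12\min\{1,h/(8S)\}$.

On this event, the selected arm $x$ satisfies $|\langle\hat\theta_j,x-x^\circ\rangle|\le2h$. No pair qualified for a side duel, so $\omega_j(x-x^\circ)\le r+2\beta h$. By validity,
$$u:=\langle\theta^*,a-x\rangle\le-v+2h+r+2\beta h\le r-v/2.\tag{13}$$
We show that $e_t\ge p/4$, distinguishing two cases.

- Suppose $q>p/2$, so that $\hat f_t(a-x)>p/2$. If $f(r)\le p/4$, then $u+2\tau\le r$ by (13), and (8) gives $\bar f(u)\le p/4$. Otherwise $r=\tau$, so $u+2\tau\le0$ and $\bar f(u)\le0$. Either way, $e_t\ge p/4$.
- Suppose $q\le p/2$. Then $f(v')>p/2$, which forces $r\le v'$. By (13), $u+2\tau\le v'-4v'+v'\le-v'$. Now (8) gives $\bar f(u)\le-p/2$, while $\hat f_t(a-x)\ge0$. Hence $e_t\ge p/2$.

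It follows that
$$\Gamma\ge\frac{\beta p^2}{32}\min\Big\{1,\frac v{64\beta S}\Big\}.$$
If the minimum equals $1$, the first bound in (12) finishes the proof. Otherwise $v\le2048\,S\Gamma/p^2$, and the second bound in (12) does.

**Part 2.** Condition on $a_t=a$ and $j_t=(p,r,S)$. The first arm equals $a$ except in the side-duel branch. In that branch, with probability $1/2$, it is the arm $x$, which adds $g=\langle\theta^*,a-x\rangle$ to the regret. The two outcomes of the coin show that the conditional mean of $\Gamma_t$ is at least $(p^2+e^2)/2$, where $e=e_t(a-x)$.

If $g<4\tau$, then $g\le4\Phi/T$. Otherwise, let $g'$ be the largest element of $\mathcal D_+$ not exceeding $g/2$. Then $g\le4g'$ and $-g+2\tau\le-g'$. Hence
$$-\bar f(-g)\ge-\mathrm{up}(-f(g'))\ge f(g')/2-\tau.$$
Since $\hat f_t(a-x)\le p$ and $\tau\le p/4$, this gives $f(g')\le2e+3p$. By (7),
$$g\lesssim\frac\Phi T+\frac{\Phi\,(p^2+e^2)}{d^2},$$
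as required. ∎

### C.5 Proof of Proposition 3.6

The analysis uses only two properties of the forecaster. Its forecasts are odd with values in $[-1,1]$, and $\sum_te_t^2\lesssim dL$ with probability $1-O(1/T)$. Note that $e_t\le|\hat f_t(z_t)-f(\langle\theta^*,z_t\rangle)|$.

Let $P_t$ be the true law of $Y_t$, and let $\hat P_t$ be its posterior predictive law under the uniform prior on the unit ball. The set $\{(1-T^{-4})\theta^*+T^{-4}\theta:\|\theta\|\le1\}$ has prior mass $T^{-4d}$. On this set, the total log-likelihood is within $4$ of that of $\theta^*$. Therefore
$$\sum_t\log\big(P_t(Y_t)/\hat P_t(Y_t)\big)\le4d\log T+4.$$

Put $h_t^2=\sum_{y=\pm1}\big(P_t(y)^{1/2}-\hat P_t(y)^{1/2}\big)^2$. The running product of the factors $\exp(h_t^2/2)\,\big(\hat P_t(Y_t)/P_t(Y_t)\big)^{1/2}$ is a supermartingale. Hence $\sum_th_t^2\lesssim dL$ with probability at least $1-1/T$. The means of $P_t$ and $\hat P_t$ differ by at most $2h_t$, so the posterior mean of $f(\langle\theta,z\rangle)$ is an admissible forecast.

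Since $G$ is log-concave, so is $F$. The posterior is thus a log-concave density on the unit ball whose logarithm has a polynomially bounded Lipschitz constant. Such a density can be sampled to inverse-polynomial total variation accuracy in polynomial time (Lovász and Vempala, 2007).

In each round, let $\hat f_t(z)$ be the average of $f(\langle\theta,z\rangle)$ over one common sample of polynomial size. This forecast is odd. With probability at least $1-1/T$, it is within $T^{-1/2}$ of the posterior mean for all pairs of arms in all rounds. The bound $\sum_te_t^2\lesssim dL$ is therefore preserved. ∎
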